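# Adaptive Shrinkage Against Every Prior That Respects an Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that all we know about the $p$ coefficients of an orthonormal regression is an ordering of their probable importance. Ma, Foster and Stine showed how to match the Bayes rule when the coefficients are independent Gaussians with decreasing variances. We show how to match every Bayesian who accepts the ordering. A prior respects the order if it ignores signs and never prefers the larger of two magnitudes in the later position. Such a prior may be sparse or dense, heavy tailed, and strongly dependent. We construct one tuning-free, polynomial-time estimator whose total risk exceeds the exact Bayes risk of each such prior by at most $C(1+S^{1/3})\log^8(ep)$, where $S=\mathbb E\|\beta\|^2$ in noise units. The exponent $1/3$ is optimal. The main step is a de Finetti-type theorem in which invariance under swaps is replaced by an inequality. We also bound the risk when the order is wrong. All bounds hold in finite samples.

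## 1 INTRODUCTION

Features often arrive in a meaningful order. Principal components are sorted by eigenvalue, lags by recency and basis functions by frequency, and the earlier ones are expected to matter more. Consider the model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad X^TX=I_p, \tag{1}$$

where $\sigma$ is known and scaled to $1$. How much does a statistician who knows only the order lose to a Bayesian who knows the whole distribution of $\beta$?

Ma, Foster and Stine [2015] set out to compete with all Bayesians who share this prior information. They prove that a Pool-Adjacent-Violators (PAV) estimator has excess total risk at most $4\sqrt{2p}$ when the $\beta_i$ are independent $N(0,\sigma_i^2)$ with decreasing variances. Monotone linear shrinkage was studied earlier by Beran and Dümbgen [1998] and Cavalier and Tsybakov [2001]. An ordering, however, implies neither normality nor independence. Without normality, monotone linear shrinkage can lose order $p$ (Remark 3.1). Without independence, the Bayes estimate of one coefficient may depend on all the data.

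Nonparametric empirical Bayes removes normality for independent, identically distributed coefficients (Jiang and Zhang [2009]; Chen and Wu [2026]). It has been applied blockwise (Zhang [2005]), and there are methods for coefficients that are independent given side information (Ignatiadis and Wager [2019]; Ghosh et al. [2025]). Exchangeable dependence is also well understood (Diaconis and Freedman [1980]; Greenshtein and Ritov [2009]; Han and Niles-Weed [2024]). Local exchangeability (Campbell et al. [2023]) allows a swap to change the law a little. An ordering gives only the *direction* in which a swap changes a probability, and the change can be arbitrarily large. This property is known as being decreasing in transposition (Hollander, Proschan and Sethuraman [1977]). We know of no earlier excess-risk bound for this class, even of order $o(p)$ for bounded coefficients.

We prove that the direction alone suffices. One estimator attains the Bayes risk of every prior in the class, up to $S^{1/3}$ times a power of $\log p$. Apart from logarithms, this is the rate of ordinary isotonic regression (Zhang [2002]). Thus unknown shape and unknown dependence cost no further polynomial factor.

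The reason is structural. After slight smoothing, every such prior is close to a mixture of product laws whose factors rarely change. Eldan [2018] and Austin [2019] obtain mixtures of approximate products from an assumption on the gradient of the log density. Our proof needs no such assumption, and instead counts lattice paths above a PAV fit.

Section 2 defines the class of priors, proves the structure theorem and constructs the estimator. Section 3 gives the risk bounds, and Section 4 shows that the rate is optimal. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 ADAPTIVE SHRINKAGE UNDER AN ORDER

### 2.1 Model Formulation

The statistic $Z=X^TY\sim N(\beta,I_p)$ is sufficient. For a prior $\Pi$, let

$$R(\delta,\Pi)=\mathbb E\|\delta(Z)-\beta\|^2,\qquad R^*(\Pi)=\inf_\delta R(\delta,\Pi).$$

The infimum is over all estimators, and the loss is not divided by $p$. Throughout, $p\ge2$, $L=\log(ep)$ and $b=2\sqrt L$. The letters $C,c$ denote positive absolute constants, and $\tau_{ii'}$ swaps coordinates $i$ and $i'$.

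**Definition 1** (Order Condition). *A law $\Pi$ on $\mathbb R^p$ respects the order if it is invariant under changing the sign of any coordinate, and*

$$\Pi(F)\ge\Pi(\tau_{ii'}F)\quad\text{for all } i<i' \text{ and all Borel } F\subset\{x:|x_i|>|x_{i'}|\}. \tag{2}$$

*We write $\mathcal O$ for the class of these laws.*

The class contains the following priors.

- Independent symmetric coefficients whose magnitudes decrease in likelihood ratio order. Examples are Gaussian or Laplace priors with decreasing scales, and spike-and-slab priors with a common symmetric slab and decreasing inclusion probabilities.
- Any exchangeable law of magnitudes, and any law of decreasing magnitudes, with independent fair signs.
- Any mixture of members of $\mathcal O$.
- Any member reweighted by $e^{-V}$, where $V$ is an arbitrary nondecreasing function of the tail energies $(\sum_{i\ge l}\beta_i^2)_{l\le p}$. One may also condition on any union or intersection of ellipsoids with decreasing axes.

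We measure the size of a prior by

$$\rho(\Pi)=\min_{m\ge1}\Big\{m+\sum_{i=1}^p\mathbb E\min(1,\beta_i^2/m^2)\Big\}.$$

This is at most $p+1$, with no moment assumption. It also satisfies

$$\rho(\Pi)\le\min_{0\le l\le p}\Big\{1+l+2\Big(\sum_{i>l}\mathbb E\beta_i^2\Big)^{1/3}\Big\}. \tag{3}$$

For the analysis, split the noise in two:

$$W=\beta+\xi,\qquad Z=W+\xi',$$

where $\xi,\xi'\sim N(0,I_p/2)$ and $\beta,\xi,\xi'$ are independent. Let $P_\Pi$ be the law of $W$. The distance of a prior from the class is

$$\Delta(\Pi)=\inf_{\Pi_0\in\mathcal O}\mathrm{KL}(P_\Pi\|P_{\Pi_0}).$$

For every $\Pi_0\in\mathcal O$, data processing gives $\Delta(\Pi)\le\mathrm{KL}(\Pi\|\Pi_0)$. Convexity gives $\Delta(\Pi)\le\mathbb E\|\beta-\beta^0\|^2$ for every coupling of $\beta\sim\Pi$ and $\beta^0\sim\Pi_0$.

### 2.2 An Ordered de Finetti Theorem

Given $\Pi$, round a minimizer in $\rho(\Pi)$ up to a power of two, $m=2^J\le4p$. Put $M=m+b$ and $A=\{i:|W_i|\ge M\}$. Since $\mathbb P(|\xi_i|\ge b)\le e^{-b^2}$,

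$$m+\sum_i\mathbb E\min(1,\beta_i^2/m^2)\le2\rho(\Pi),\qquad \mathbb E|A|\le2\rho(\Pi). \tag{4}$$

**Theorem 2.1.** *For every prior $\Pi$ there is a function $T$ of $W$ that determines $(A,W_A)$ and positive probability densities $G_1,\dots,G_p$ on $(-M,M)$, such that:*

*(a) $\displaystyle\mathbb E\,\mathrm{KL}\Big(\mathcal L(W_{A^c}\mid T)\,\Big\|\,\prod_{i\notin A}G_i\Big)\le CL^4\rho(\Pi)+\Delta(\Pi)$.*

*(b) The ratios $G_{i+1}/G_i$ are step functions, with at most $CL^2m$ jumps in total over all $i$.*

The proof uses three lemmas. The first is an instance of the preservation principle of Hollander, Proschan and Sethuraman [1977].

**Lemma 2.1.** *If $\Pi_0\in\mathcal O$, then $P_{\Pi_0}\in\mathcal O$.*

The second is the source of the exponent $1/3$. Call a probability $q$ on $\{0,1\}^N$ *shifted* if swapping a one with an earlier zero never decreases it. Write $B_t$ for the product Bernoulli law with mean vector $t$. A scalar subscript means a constant vector.

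**Lemma 2.2.** *Let $N\le p$ and $r\ge1$. For each $\omega\in\{0,1\}^N$ there is a partition of its positions into at most $CrL$ intervals with the following property. Let $t=t(\omega)$ equal $(k+1)/(\ell+2)$ on an interval of length $\ell$ that contains $k$ ones. Then for every shifted $q$ and every $\alpha\in(0,1)$,*

$$\log\frac{q(\omega)}{B_t(\omega)}\le\frac{18}{r^2}\log\frac{B_t(\omega)}{B_\alpha(\omega)}+CrL^2 .$$

The third concerns a single coordinate. The density of $|\theta+\xi_1|$ is

$$\psi_\theta(x)=\tfrac{2}{\sqrt\pi}\,e^{-x^2-\theta^2}\cosh(2\theta x),\qquad x\ge0.$$

On $[0,M)$ let $\nu=\psi_0+1/(Mp^2)$. We use one symbol for a density and its measure. For $0\le j\le J$, cut $[0,M)$ into $2^j$ half-open cells of equal length in the variable $\log(1+x)$. These cells form level $j$ of a binary tree.

**Lemma 2.3.** *For all $\theta$ and $0\le j\le J$,*

$$\kappa_j(\theta):=\sum_{v\text{ at level }j}\psi_\theta(v)\,\mathrm{KL}\big(\psi_\theta(\cdot\mid v)\,\|\,\nu(\cdot\mid v)\big)\le CL^3\min(1,4^{-j}\theta^2)+C/p .$$

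*Proof of Theorem 2.1.*

**Construction.** For a cell $v$ at level $j<J$, let $I_v=\{i:|W_i|\in v\}$. Let $\omega_v\in\{0,1\}^{I_v}$ record which of these magnitudes lie in the upper child of $v$. Apply Lemma 2.2 with $r_v=2^{J-j}$. Extend $t(\omega_v)$ to a step function $t_v$ on $\{1,\dots,p\}$ without adding pieces, and take $t_v=1/2$ if $I_v$ is empty.

Each piece is described by three integers in $\{0,\dots,p\}$, so $t_v$ has at most $\exp(Cr_vL^2)$ possible values. Set $T=(A,W_A,(t_v)_v)$. Since $\sum_vr_v=Jm$, the conditional entropy satisfies

$$H(T\mid A,W_A)\le CL^3m. \tag{5}$$

To sample from $G_i$, descend the tree, moving from $v$ to its upper child with probability $t_v(i)$. Draw from $\nu$ conditioned on the leaf reached, and attach a fair sign.

A change in $t_v$ between $i$ and $i+1$ multiplies the density by a constant on each child of $v$ and on its mirror image. It therefore creates at most six jumps in $G_{i+1}/G_i$. There are at most $CL\sum_vr_v$ such changes, which proves (b).

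**The words are conditionally shifted.** Reveal $W$ in stages: first $(A,W_A)$, then the words $\omega_v$ one at a time and level by level, then the remaining magnitudes, and finally their signs. Fix $\Pi_0\in\mathcal O$. Let $q_v$ and $q_v^0$ be the conditional laws of $\omega_v$ given the earlier stages, under $P_\Pi$ and $P_{\Pi_0}$ respectively.

Let $F$ be an event determined by those stages, on which $I_v$ is a fixed set containing $i<i'$. Swapping two coordinates with magnitudes in $v$ changes no earlier stage, so $\tau_{ii'}F=F$. If a word $\omega$ has a one at $i$ and a zero at $i'$, then $|W_i|>|W_{i'}|$ on $F\cap\{\omega_v=\omega\}$. Lemma 2.1 gives

$$P_{\Pi_0}(F,\ \omega_v=\omega)\ge P_{\Pi_0}(F,\ \omega_v=\tau_{ii'}\omega).$$

Thus $q_v^0$ is shifted almost surely. This also holds under $P_\Pi$, because both laws have positive densities. All expectations below are under $\Pi$.

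**Information within cells.** Condition on $(A,W_A)$ and on the level-$j$ cells of the other magnitudes. Let $D_j$ be the expected divergence of the conditional law of those magnitudes from the product of the laws $\nu(\cdot\mid\text{cell})$.

By convexity, conditioning also on $\beta$ can only increase $D_j$. Given $\beta$, the coordinates are independent. Hence $D_j\le\sum_i\mathbb E\kappa_j(\beta_i)$, and Lemma 2.3 with (4) gives

$$4^{j-J}D_j\le CL^3\rho(\Pi),\qquad 0\le j\le J. \tag{6}$$

Let $\alpha_v=\nu(\text{upper child of }v)/\nu(v)$. By the chain rule,

$$\sum_{v\text{ at level }j}\mathbb E\log\frac{q_v}{B_{\alpha_v}}(\omega_v)=D_j-D_{j+1}\le D_j. \tag{7}$$

**Proof of (a).** Let $D_{\rm sign}$ be the expected divergence of the conditional law of the last stage from fair independent signs. The signs are fair and independent under $P_{\Pi_0}$, so the chain rule gives

$$\sum_v\mathbb E\log\frac{q_v}{q_v^0}(\omega_v)+D_{\rm sign}\le\mathrm{KL}(P_\Pi\|P_{\Pi_0}). \tag{8}$$

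Given $(A,W_A)$, the variable $T$ is a finitely valued function of $W_{A^c}$. Conditioning on it divides the density by the probability of its value. Therefore the left side of (a) equals

$$H(T\mid A,W_A)+\sum_v\mathbb E\log\frac{q_v}{B_{t_v}}(\omega_v)+D_J+D_{\rm sign}, \tag{9}$$

where $t_v$ is restricted to $I_v$.

Jensen's inequality and the count of possible $t_v$ give $\mathbb E\log(B_{t_v}/q_v)(\omega_v)\le Cr_vL^2$. Applying Lemma 2.2 to $q_v^0$, we obtain

$$\mathbb E\log\frac{q_v^0}{B_{t_v}}(\omega_v)\le\frac{18}{r_v^2}\,\mathbb E\log\frac{q_v}{B_{\alpha_v}}(\omega_v)+Cr_vL^2 .$$

By (5), (7) and (8), expression (9) is at most

$$CL^3m+18\sum_{j=0}^J4^{j-J}D_j+\mathrm{KL}(P_\Pi\|P_{\Pi_0}).$$

Now use (6) and take the infimum over $\Pi_0$, on which $T$ does not depend. □

### 2.3 Sequential Local SURE Estimator

Theorem 2.1 suggests that, near any given value of $z$, the right shrinkage function changes at only a few indices $i$. We therefore learn a separate rule in each small window of $z$, and let it switch as $i$ increases.

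Put $h=1/(12b)$ and $d=\lceil\log_2p\rceil$. For $k\in\mathbb Z$, define

$$\chi_k(z)=\cos^2\!\big(\tfrac\pi2(z/h-k)\big)\,1\{|z-kh|\le h\},$$

$$\mathcal P_k=\Big\{g(z)=5b\sum_{l=0}^da_l2^{-l}(z/h-k)^l:\ a\in[-1,1]^{d+1}\Big\}.$$

The windows $\chi_k$ sum to one. On window $k$, every $g\in\mathcal P_k$ satisfies $|g|\le10b$ and $|g'|\le10b/h$. The estimator is

$$\hat\beta_i=Z_i+\sum_k\chi_k(Z_i)\,\hat g_{ik}(Z_i), \tag{10}$$

where $\hat g_{ik}\in\mathcal P_k$ is computed from $Z_1,\dots,Z_{i-1}$ as follows.

Up to a term free of $g$, Stein's unbiased risk estimate (SURE) for the rule $z+g(z)$, with loss weighted by $\chi_k$, is $\chi_kg^2+2(\chi_kg)'$. This is a weighted score matching criterion (Hyvärinen [2005]; Ghosh et al. [2025]). Its derivative at $\hat g_{ik}$ in direction $f$ is

$$\Lambda_{ik}(f)=2\{\chi_k\hat g_{ik}f+(\chi_kf)'\}(Z_i).$$

We use the quadratic surrogate of van Erven and Koolen [2016],

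$$Q_{ik}(g)=\eta\Lambda_{ik}(g-\hat g_{ik})+\eta^2\Lambda_{ik}(g-\hat g_{ik})^2,\qquad\eta=c_0L^{-3},$$

where $c_0$ is a sufficiently small absolute constant. We rely on one result from online learning.

**Fact** (Hazan, Agarwal and Kale [2007]; Hazan and Seshadhri [2009]). *Let $Q_1,\dots,Q_p$ be differentiable on a compact convex subset of $\mathbb R^{d+1}$. Suppose each $e^{-Q_i}$ is concave, and the gradient norms times the diameter are at most $1$. The deterministic follow-the-leading-history algorithm, run over online Newton steps, chooses $a_i$ from $Q_1,\dots,Q_{i-1}$ so that*

$$\sum_{i\in I}\{Q_i(a_i)-Q_i(a)\}\le C(d+1)L$$

*for every interval $I$ and every $a$ in the set.*

These hypotheses hold on the cube of coefficients. Indeed, $|\Lambda_{ik}(f)|\le CL$ on $\mathcal P_k$, and $e^{-y-y^2}$ is concave for $|y|\le1/5$. The gradient norm is at most $C\eta L$, and the diameter is $2\sqrt{d+1}$.

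Let $\hat g_{ik}$ be the output of this algorithm on $Q_{1k},\dots,Q_{i-1,k}$. Rounds with $\chi_k(Z_i)=0$ have zero loss and are skipped. Each observation enters at most two windows, so (10) takes $O(p^2)$ Newton steps, each a convex quadratic program in $O(\log p)$ variables. The procedure depends only on $p$ and the data.

## 3 ORACLE RISK PROPERTIES

### 3.1 Comparison with Local Rules

Let $U=2(W-Z)$, which is independent of $W$. We have $U=(\beta-Z)+(\xi-\xi')$, and $\xi-\xi'\sim N(0,I_p)$ is independent of $(\beta,Z)$. Consequently

$$\mathbb E\|\delta(Z)-Z-U\|^2=R(\delta,\Pi)+p,\qquad \mathbb E\|U-\mathbb E[U\mid Z]\|^2=R^*(\Pi)+p. \tag{11}$$

Define

$$R_{ik}(g)=\mathbb E\big[\chi_k(Z_i)(g(Z_i)-U_i)^2\mid W\big].$$

For an array $g=(g_{ik})$, let $\mathrm{sw}(g)$ count the pairs $(i,k)$ with $|kh|\le M+b$ and $g_{ik}\ne g_{i+1,k}$.

The first lemma below says that the estimator keeps up with any array that seldom switches. The second says that an approximate product law yields a nearly Bayes array. Both hold for every prior.

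**Lemma 3.1.** *If $g_{ik}\in\mathcal P_k$ are functions of $W$, then*

$$R(\hat\beta,\Pi)+p\le\mathbb E\sum_{i,k}R_{ik}(g_{ik})+CL^5\{\mathbb E\,\mathrm{sw}(g)+Lm\}+CL\,\mathbb E|A| .$$

**Lemma 3.2.** *Let $T$ be a function of $W$ that determines $(A,W_A)$ and laws $G_1,\dots,G_p$ on $\mathbb R$. Let $D$ be the left side of Theorem 2.1(a) for these objects. There are $g_{ik}\in\mathcal P_k$, depending only on $k$ and on $G_i$ conditioned on $V_k=[kh-b,kh+b]$, such that*

$$\mathbb E\sum_{i,k}R_{ik}(g_{ik})\le R^*(\Pi)+p+CL(D+\mathbb E|A|+1).$$

*If $G_i(V_k)=0$, the conditioned law means the point mass at $kh$.*

### 3.2 Oracle Property with Order Assumption

**Theorem 3.1.** *For every prior $\Pi$ that respects the order,*

$$R(\hat\beta,\Pi)-R^*(\Pi)\le CL^8\rho(\Pi)\le CL^8\big\{1+2(\mathbb E\|\beta\|^2)^{1/3}\big\}.$$

*Proof.* Take $T$ and $G_i$ from Theorem 2.1, and $g$ from Lemma 3.2. If $V_k$ contains no jump of $G_{i+1}/G_i$, the two laws conditioned on $V_k$ agree, so $g_{ik}=g_{i+1,k}$. Each jump lies in at most $2b/h+1\le CL$ of the intervals $V_k$. Thus $\mathrm{sw}(g)\le CL^3m$.

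Combining Lemmas 3.1 and 3.2 with (4) and Theorem 2.1(a) gives

$$R(\hat\beta,\Pi)-R^*(\Pi)\le CL^8m+CL\{L^4\rho(\Pi)+\Delta(\Pi)\}. \tag{12}$$

Here $m\le2\rho(\Pi)$ and $\Delta(\Pi)=0$. The second inequality of the theorem is (3) with $l=0$. □

**Remark 3.1.** *Monotone linear shrinkage cannot achieve this. Let the $\beta_i$ be independent and equal to $\pm3$ with fair signs. For any data-dependent $1\ge a_1\ge\dots\ge a_p\ge0$,*

$$\sum_i(a_iZ_i-\beta_i)^2=\sum_i(10a_i^2-18a_i+9)+\sum_ia_i^2(Z_i^2-10)-2\sum_ia_i(Z_i\beta_i-9).$$

*Summation by parts and Doob's inequality show that the risk is at least $0.9p-C\sqrt p$. The rule $3\,\mathrm{sign}(Z_i)$ has risk below $0.05p$.*

**Remark 3.2.** *The excess risk equals $\mathbb E\|\hat\beta-\mathbb E[\beta\mid Z]\|^2$. So (10) approximates the full posterior mean, although $\hat\beta_i$ never uses a later observation. By (3), the bound also adapts to decaying signals, and a few arbitrarily large coefficients have little effect on it.*

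### 3.3 Oracle Property without Order Assumption

If the order holds only approximately, the additional loss is linear in the distance from $\mathcal O$.

**Theorem 3.2.** *For every prior $\Pi$ on $\mathbb R^p$,*

$$R(\hat\beta,\Pi)-R^*(\Pi)\le CL^8\rho(\Pi)+CL\,\Delta(\Pi).$$

*Proof.* The derivation of (12) made no assumption on $\Pi$. □

There is also a guarantee when the order is useless. We identify a fixed $\beta$ with its point mass.

**Theorem 3.3.** *Split $\{1,\dots,p\}$ into any $K$ intervals. Let $\delta$ be any estimator that commutes with sign changes and with permutations within these intervals. Then, for every fixed $\beta$,*

$$R(\hat\beta,\beta)\le R(\delta,\beta)+CKL^6\rho(\beta).$$

With $K=1$, the competitors include least squares, ridge, James–Stein and the lasso tuned by SURE.

*Proof.* Let $\Pi_\beta$ be uniform on the orbit of $\beta$ under this group of signed permutations. Then $R^*(\Pi_\beta)\le R(\delta,\beta)$ and $\rho(\Pi_\beta)=\rho(\beta)$. We use the same $m$ for both priors.

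Let $T$ consist of $(A,W_A)$ and, for each interval, the number of magnitudes in each leaf of the tree. To sample from $G_i$, choose a leaf according to the empirical frequencies in the interval containing $i$, or uniformly if all counts vanish. Then draw from $\nu$ on that leaf and attach a fair sign.

Under $\Pi_\beta$ and given $T$, all arrangements of the leaves within intervals are equally likely, and the signs outside $A$ are fair. A type class on $m$ letters has probability at least $(p+1)^{-m}$ under its own empirical frequencies. Hence $D\le Km\log(p+1)+D_J$, and (6) bounds $D_J$. The array from Lemma 3.2 has $\mathrm{sw}(g)\le CKLm$.

Each $G_i$ is symmetric, so the construction in Section 6.5 gives $g_{i,-k}(-z)=-g_{ik}(z)$. Thus $\sum_{i,k}R_{ik}(g_{ik})$ is a group-invariant function of $W$, and has the same mean under $\beta$ as under $\Pi_\beta$. Apply Lemma 3.1 to $\beta$ and Lemma 3.2 to $\Pi_\beta$. □

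## 4 OPTIMALITY OF THE RATE

**Theorem 4.1.** *For $1\le S\le p^3$,*

$$cS^{1/3}\le\inf_\delta\ \sup_{\Pi\in\mathcal O,\ \mathbb E\|\beta\|^2\le S}\{R(\delta,\Pi)-R^*(\Pi)\}\le CL^8S^{1/3}.$$

*Proof.* The upper bound is Theorem 3.1. For the lower bound we adapt the usual Assouad argument for isotonic regression. Put

$$N=\min(p,\lfloor S\rfloor),\quad K=\lfloor S^{1/3}\rfloor,\quad \ell=\lfloor N/K\rfloor,\quad \mu=\sqrt{S/N},\quad\varepsilon=\mu/(8K).$$

Then $K\le N$, $\mu\ge1$ and $1/128\le\ell\varepsilon^2\le1/8$.

For $\omega\in\{0,1\}^K$, give the coefficients in the $k$th block of length $\ell$ the magnitude $\mu-(k-\omega_k)\varepsilon$ and independent fair signs. Set the remaining coefficients to zero. The magnitudes are nonincreasing, so this prior is in $\mathcal O$. Its energy is at most $S$.

The Bayes rule for a coordinate of magnitude $a$ is $a\tanh(aZ_i)$. Here $a\ge7/8$, so on $\{|Z_i|\ge1\}$ changing $\omega_k$ moves the Bayes rule in block $k$ by at least $0.7\varepsilon$. This event has probability at least $0.31$.

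The two laws of $Z$ have divergence at most $\ell\varepsilon^2/2$, and hence total variation distance below $0.18$. For any estimator, the two excess risks on block $k$ therefore sum to at least

$$\tfrac12\,\ell\,(0.7\varepsilon)^2(0.31-0.18)\ge c.$$

Averaging over $\omega$ and summing over blocks gives $cK$. □

**Remark 4.1.** *The bound $4\sqrt{2p}$ of Ma, Foster and Stine is uniform in the variances, so it remains the better bound for Gaussian priors of very large scale. Theorem 4.1 shows that dependence on scale is unavoidable over $\mathcal O$.*

**Remark 4.2.** *Two natural weakenings of Definition 1 force a worst-case excess risk of order $p$, even for bounded coefficients.*

- *Without sign symmetry, every point mass with decreasing magnitudes in $[1,2]$ is allowed. Its Bayes risk is zero, but an estimator must guess its $p$ signs.*
- *If (2) is replaced by an ordering of the marginals, then for any $\omega\in\{0,1\}^p$ the magnitudes may be $\omega$ or $1-\omega$ with equal probability. Averaging over $\omega$ gives an i.i.d. prior. Its Bayes risk exceeds by $cp$ the risk with known magnitudes, while a Bayesian who knows $\omega$ identifies the magnitudes with exponentially small error probability.*

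## 5 CONCLUSIONS

In orthonormal regression, knowing the order of the features is nearly as good as knowing the entire prior, provided that the prior respects the order. Up to logarithms, the worst-case price is the cube root of the signal energy. It is attained by a sequential polynomial-time estimator that is also protected against a wrong order.

The constants and the power of the logarithm have not been optimized, and we make no claim about numerical performance at moderate $p$. Correlated designs and unknown noise variance are not treated here.

## 6 APPENDIX

### 6.1 Proof of Lemma 2.1

By sign symmetry, $W$ has density $f(x)=\int\Psi(x,\beta)\,\Pi_0(d\beta)$, where $\Psi(x,\beta)=\prod_l\frac12\psi_{\beta_l}(|x_l|)$. This density is sign invariant. Let $i<i'$, $\tau=\tau_{ii'}$ and $|x_i|>|x_{i'}|$. Pairing $\beta$ with $\tau\beta$ gives

$$f(x)-f(\tau x)=\int_{|\beta_i|>|\beta_{i'}|}\{\Psi(x,\beta)-\Psi(x,\tau\beta)\}\,(\Pi_0-\Pi_0\circ\tau)(d\beta).$$

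The measure is nonnegative on this region by (2). The integrand is nonnegative because $\cosh(2\theta y)/\cosh(2\theta'y)$ increases in $y\ge0$ when $|\theta|>|\theta'|$. □

### 6.2 Proof of Lemma 2.2

Identify a word with its path of partial sums. Say that $\omega'$ *dominates* $\omega$ if its path has the same endpoint and is nowhere lower. Then the $l$th one of $\omega'$ occurs no later than the $l$th one of $\omega$. Moving the ones in turn shows that $q(\omega')\ge q(\omega)$. Hence

$$q(\omega)\le1/\#\{\omega':\omega'\text{ dominates }\omega\}. \tag{13}$$

Let $H$ and $\mathrm{kl}$ denote binary entropy and binary divergence. We use the cyclic rotation argument of Spitzer [1956]. Rotating a word to start where its path is lowest relative to its chord gives a path on or above the chord. So, among words of length $\ell$ with $k$ ones, the number on or above the chord is at least

$$\frac1\ell\binom\ell k\ge\frac{e^{\ell H(k/\ell)}}{(\ell+1)^2}. \tag{14}$$

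**The partition.** Let $a_1\ge\dots\ge a_N$ be the PAV fit to $\omega$, that is, the slopes of the least concave majorant of its path. Let $\bar\omega$ be the mean of $\omega$.

Classify a nonzero number $y$ by its sign and by $\lfloor\log|y|/\log(1+\frac1{2r})\rfloor$. Give zero its own class. Cut between $i$ and $i+1$ whenever one of $a_i$, $1-a_i$ or $a_i-\bar\omega$ changes class. Each of these sequences is monotone, and its nonzero absolute values lie in $[N^{-2},1]$. Thus there are at most $CrL$ intervals.

The path touches its majorant at every cut. Consider an interval of length $\ell$ with $k$ ones. Its mean $u=k/\ell$ is then also the mean of its $a_i$. Let $\gamma$ be the range of these $a_i$. By construction,

$$\gamma\le\frac1{2r}\min(u,\ 1-u,\ |u-\bar\omega|). \tag{15}$$

At step $l$ within the interval, the path has risen by at most

$$\min\{(u+\gamma)l,\ k-(u-\gamma)(\ell-l)\}. \tag{16}$$

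**Counting within an interval.** We claim that the logarithm of the number of words dominating this part of $\omega$ is at least

$$\ell H(u)-18r^{-2}\ell\,\mathrm{kl}(u,\bar\omega)-CL. \tag{17}$$

If $\gamma=0$, this follows from (14). Otherwise $\ell\ge2$ and $0<u<1$. Set

$$\ell_1=\lceil\ell/2\rceil,\quad \ell_2=\ell-\ell_1,\quad k_1=\lceil(u+\gamma)\ell_1\rceil,\quad k_2=k-k_1.$$

By (15) and $\ell_1\le2\ell/3$, we have $k_1\le\min(\ell_1,k)$. Since $\ell_1\ge\ell_2$, we also have $k_2\le(u-\gamma)\ell_2$.

Concatenate two words with parameters $(\ell_1,k_1)$ and $(\ell_2,k_2)$, each on or above its chord. The resulting path is on or above (16). By (14), the logarithm of the number of these words is at least $\ell H(u)-\mathcal E-CL$, where

$$\mathcal E=\sum_{s=1}^2\ell_s\,\mathrm{kl}(k_s/\ell_s,u)\le\frac{(\gamma\ell+1)^2}{u(1-u)}\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)\le\frac{9\ell\gamma^2}{u(1-u)}+18 .$$

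Here we bounded $\mathrm{kl}$ by the chi-squared divergence, and used $1/\ell_1+1/\ell_2\le9/(2\ell)$ and $\ell u(1-u)\ge1/2$.

Write $\mu=\min(u,1-u)$ and $x=|u-\bar\omega|$. Taylor's theorem and (15) give

$$\mathrm{kl}(u,\bar\omega)\ge\frac{x^2}{2(\mu+x)}\ge\frac{\min(\mu,x)^2}{4\mu}\ge\frac{r^2\gamma^2}{2u(1-u)}.$$

This proves (17).

**Conclusion.** Dominating words on the separate intervals concatenate to a word dominating $\omega$. Let $\mathbf u\in[0,1]^N$ equal the mean of $\omega$ on each interval. Summing (17) and using (13) gives

$$\log\frac{q(\omega)}{B_{\mathbf u}(\omega)}\le\frac{18}{r^2}\log\frac{B_{\mathbf u}(\omega)}{B_{\bar\omega}(\omega)}+CrL^2 .$$

We have $B_{\bar\omega}(\omega)\ge B_\alpha(\omega)$. Replacing $k/\ell$ by $(k+1)/(\ell+2)$ lowers the log likelihood by at most $\ell\log(1+2/\ell)\le2$ per interval. The lemma follows. □

### 6.3 Proof of Lemma 2.3

Assume $\theta\ge0$. Let $\lambda=2^{-j}\log(1+M)\le CL2^{-j}$ and $\nu_0=1/(Mp^2)$. It suffices to prove

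$$\kappa_j(\theta)\le CL\min(1,\lambda^2\theta^2)+C/p.$$

We use three observations.

1. The conditional density ratio on $v$ is at most $C/(\nu_0\psi_\theta(v))$. There are at most $4p$ cells, so $\kappa_j(\theta)\le CL$.
2. If a log density ratio has oscillation $a$, the divergence is at most $a^2/8$, by Hoeffding's lemma.
3. If $\lambda\le1$, the cell containing $x$ has length at most $2\lambda(1+x)$.

**Case 1: $\theta\le1$.** Since $\nu\ge\psi_0$, replacing $\nu$ by $\psi_0$ in $\kappa_j$ lowers it by at most

$$\sum_v\psi_\theta(v)\log\Big(1+\frac{\nu_0|v|}{\psi_0(v)}\Big)\le\Big(\nu_0M\int\frac{\psi_\theta^2}{\psi_0}\Big)^{1/2}\le\frac ep .$$

Here $|v|$ is the length of the cell. We used $\log(1+y)\le\sqrt y$, Cauchy–Schwarz, and $\int\psi_\theta^2/\psi_0\le e^{2\theta^2}$.

After this replacement the sum is at most $\mathrm{KL}(\psi_\theta\|\psi_0)\le\theta^2$, which settles $\lambda>1$. If $\lambda\le1$, use $|(\log(\psi_\theta/\psi_0))'|\le2\theta$. Observations 2 and 3 then bound the sum by $2\lambda^2\theta^2\,\mathbb E(1+|\theta+\xi_1|)^2\le C\lambda^2\theta^2$.

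**Case 2: $\theta>1$.** By observation 1 we may assume $\lambda\theta\le1$. For $0\le y<M$,

$$|(\log\nu)'(y)|=\frac{2y\psi_0(y)}{\psi_0(y)+\nu_0}\le C\sqrt L,$$

$$|(\log\psi_\theta)'(y)|\le2|y-\theta|+2\theta\{1-\tanh(2\theta y)\}\le4|y-\theta|+2 .$$

The last inequality follows by treating $y\le1$ and $y>1$ separately.

The cell containing $|\theta+\xi_1|$, if there is one, has length at most $2\lambda\theta(2+|\xi_1|)$. On it, $|y-\theta|\le4+3|\xi_1|$. So $\log(\psi_\theta/\nu)$ oscillates there by at most $C\sqrt L\,\lambda\theta(2+|\xi_1|)^2$. Apply observation 2 and take expectations. □

### 6.4 Proof of Lemma 3.1

We convert a second-order regret bound into a risk bound through a Bernstein condition, as in Koolen, Grünwald and van Erven [2016].

Condition on $W$. The array $g$ is then fixed, and the $Z_i\sim N(W_i,1/2)$ are independent. Moreover,

$$\mathbb P(|Z_i-W_i|>b-h)\le e^{-(b-h)^2}\le p^{-4}. \tag{18}$$

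Fix $k$, an interval $I$ and $g_0\in\mathcal P_k$. Put $f_i=\hat g_{ik}-g_0$. Let $\mathbb E_i$ integrate over $Z_i$ alone, and set $v_i=\mathbb E_i[(\chi_kf_i^2)(Z_i)]$. Stein's identity reads $\mathbb E_i\phi'(Z_i)=-\mathbb E_i[U_i\phi(Z_i)]$, so

$$\mathbb E_i\Lambda_{ik}(f_i)=2\mathbb E_i[\chi_k(\hat g_{ik}-U_i)f_i]=R_{ik}(\hat g_{ik})-R_{ik}(g_0)+v_i. \tag{19}$$

We next show that

$$\mathbb E_i\Lambda_{ik}(f_i)^2\le CL^3v_i+CL^2p^{-4}. \tag{20}$$

If $|W_i-kh|>b$, this follows from (18) and $|\Lambda_{ik}(f_i)|\le CL$.

Otherwise the density of $Z_i$ varies by at most a constant factor on the window. Since $(\chi_k')^2\le\pi^2h^{-2}\chi_k$,

$$\Lambda_{ik}(f_i)^2\le CL\,\chi_kf_i^2+C\chi_k^2(f_i')^2 .$$

In the variable $t=z/h-k$, the window $\chi_k$ is within constant factors of $(1-t^2)^2$. Expansion in Jacobi polynomials gives, for every polynomial $P$ of degree at most $d$,

$$\int_{-1}^1(1-t^2)^3(P')^2\,dt\le d(d+5)\int_{-1}^1(1-t^2)^2P^2\,dt .$$

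Hence $\mathbb E_i[\chi_k^2(f_i')^2]\le Cd^2h^{-2}v_i\le CL^3v_i$, which proves (20).

The Fact gives, for every realization,

$$\sum_{i\in I}\Lambda_{ik}(f_i)\le\eta\sum_{i\in I}\Lambda_{ik}(f_i)^2+CL^2/\eta .$$

Take expectations and use (19) and (20). The constant in (20) does not depend on $c_0$, so for small $c_0$ the terms $v_i$ are absorbed. We obtain

$$\sum_{i\in I}\big\{\mathbb E[R_{ik}(\hat g_{ik})\mid W]-R_{ik}(g_0)\big\}\le CL^5 .$$

Apply this to each interval of constancy of $i\mapsto g_{ik}$, for each $k$ with $|kh|\le M+b$. There are at most $\mathrm{sw}(g)+CLm$ such intervals.

For the remaining windows, use $|\hat g_{ik}|\le10b$. Each $i\in A$ contributes at most $CL$. An index outside $A$ reaches these windows only on the event in (18). By Cauchy–Schwarz, all such indices together contribute at most $CL$.

Finally, (11) and convexity of the square give $R(\hat\beta,\Pi)+p\le\mathbb E\sum_{i,k}R_{ik}(\hat g_{ik})$. □

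### 6.5 Proof of Lemma 3.2

**Local Bayes rules.** Let $\tilde G_{ik}$ be the law of $x-kh$ when $x$ follows $G_i$ conditioned on $V_k$. With $\zeta=z-kh$, define

$$s_{ik}(z)=2\,\frac{\int y\,e^{2\zeta y-y^2}\,\tilde G_{ik}(dy)}{\int e^{2\zeta y-y^2}\,\tilde G_{ik}(dy)}-2\zeta .$$

This is the posterior mean of $2(x-z)$ under the conditioned law, when $z\sim N(x,1/2)$.

For complex $|\zeta|\le2h$ and $|y|\le b$, we have $|e^{2\zeta y}-1|\le e^{1/3}-1<0.4$. Thus $s_{ik}$ is analytic on that disc and bounded by $14b/3+4h\le5b$.

Let $g_{ik}$ be its Taylor polynomial of degree $d$ at $kh$. Cauchy's estimates show that $g_{ik}\in\mathcal P_k$ and that $|g_{ik}-s_{ik}|\le5b/p$ on the window. Replacing $g$ by $s$ therefore changes $\mathbb E\sum R_{ik}$ by at most $CL$.

**Comparison with the posterior.** Given $(W,Z)$, draw independent indices $k_i$ with probabilities $\chi_k(Z_i)$. Let $\mathcal F$ be generated by $T$, $Z$ and the $k_i$, and put $s_i=s_{ik_i}(Z_i)$. Since $s$ and $Z$ are $\mathcal F$-measurable, (11) gives

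$$\mathbb E\sum_{i,k}R_{ik}(s_{ik})=\mathbb E\|U-s\|^2\le R^*(\Pi)+p+\mathbb E\big\|\mathbb E[U-s\mid\mathcal F]\big\|^2. \tag{21}$$

Let $e_i=(U_i-s_i)\,1\{i\notin A,\ W_i\in V_{k_i}\}$. The event $W_i\notin V_{k_i}$ is contained in the event in (18), and $U$ is independent of $A$. Hence

$$\mathbb E\|U-s-e\|^2\le CL(\mathbb E|A|+1). \tag{22}$$

Let $P$ be the conditional law of $W_{A^c}$ given $\mathcal F$. Let $\tilde P$ be the product, over $i\notin A$, of the laws proportional to $e^{-(Z_i-x)^2}G_i(dx)$. Given $T$, these are the posteriors of $\mathcal L(W_{A^c}\mid T)$ and $\prod_{i\notin A}G_i$ under the same observation channel. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(P\|\tilde P)\le D$.

Under $\tilde P$, the $e_i$ are independent and have mean zero, by the definition of $s_{ik}$. Each takes values in an interval of length $4b$.

We finish with the standard transport argument (Bobkov and Götze [1999]). Put $\bar e=\mathbb E[e\mid\mathcal F]$. The variational formula for relative entropy and Hoeffding's lemma give, for every vector $a$,

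$$\langle a,\bar e\rangle\le\mathrm{KL}(P\|\tilde P)+2b^2\|a\|^2 .$$

Taking $a=\bar e/(4b^2)$ yields $\mathbb E\|\bar e\|^2\le8b^2D$. Together with (22), this bounds the last term of (21) by $CL(D+\mathbb E|A|+1)$. □

## References

- T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 2019.
- R. Beran and L. Dümbgen. Modulation of estimators and confidence sets. *Ann. Statist.*, 1998.
- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- T. Campbell, S. Syed, C.-Y. Yang, M. Jordan and T. Broderick. Local exchangeability. *Bernoulli*, 2023.
- L. Cavalier and A. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 2001.
- J. Chen and Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
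- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 2018.
- T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.
- S. Ghosh, N. Ignatiadis, F. Koehler and A. Lee. Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123, 2025.
- E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes Monogr. Ser.*, 2009.
- Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
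- M. Hollander, F. Proschan and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.*, 1977.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.*, 2005.
- N. Ignatiadis and S. Wager. Covariate-powered empirical Bayes estimation. *NeurIPS*, 2019.
- W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
- W. Koolen, P. Grünwald and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NeurIPS*, 2016.
- Z. Ma, D. Foster and R. Stine. Adaptive monotone shrinkage for regression. arXiv:1505.01743, 2015.
- F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 1956.
- C.-H. Zhang. Risk bounds in isotonic regression. *Ann. Statist.*, 2002.
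- C.-H. Zhang. General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, 2005.
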